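\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\bf Hard Integral Quadratic Constraints with Nonlinear Multipliers\\ Characterize Finite Closed-Loop Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral Quadratic Constraints (IQCs) prove stability of a feedback loop by placing its two subsystems on opposite sides of a filtered quadratic form. The hard IQC theorem, which Talitckii, Seiler and Peet extended to infinite-dimensional channels, is a sufficient condition of this kind. In this paper, we show that the condition is also necessary when the incrementally bounded multiplier may be nonlinear, as their theorem permits. First, we define the worst-case gain $\gamma$ of two arbitrary sets of subsystems with Banach-space channels. Next, in the main result, we prove that $\gamma$ is finite if and only if a hard IQC separates the two sets. For well-posed loops, this characterizes uniform stability. A multiplier with two scalar outputs always suffices, and it can be chosen to guarantee any gain above $\max\{\gamma,1\}$. The least condition number of such an IQC is $O(\gamma\sqrt{\log\gamma})$ for large $\gamma$, and this order is sharp. We then show that a linear multiplier suffices for uniformly bounded causal subsystems with separable Hilbert channels that are strictly separated by a time-invariant soft IQC of positive-negative type. Two examples show that neither the nonlinearity nor the logarithm can be avoided in general.
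\end{abstract}

\section{Introduction}
The small-gain and passivity theorems infer stability of a feedback loop from one quadratic inequality for each subsystem. Safonov~\cite{safonov} and Teel~\cite{teel} explained these results geometrically: a well-posed loop is stable exactly when the graph of one subsystem stays away from the inverse graph of the other on every finite horizon. This description is exact, but it does not say what kind of inequality is able to separate the graphs.

Multipliers~\cite{zf} and the Integral Quadratic Constraints (IQCs) of Megretski and Rantzer~\cite{mr} supply a large family of such inequalities. A hard IQC passes the signals through a causal filter $\Psi$ and integrates a fixed quadratic form of the output over $[0,T]$. Khong~\cite{khong} allowed $\Psi$ to be any incrementally bounded operator. Talitckii, Seiler and Peet~\cite[Thm.~6]{tsp} proved the corresponding stability theorem for the infinite-dimensional channels of delayed and Partial Differential Equation (PDE) systems, and robust performance was added in~\cite{lenssen}. The relation to soft (infinite-horizon) IQCs is studied in~\cite{khong,seiler,cs,kl}.

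These stability theorems leave open whether every stable loop satisfies their hypotheses. For particular families of multipliers it need not, as Kharitenko~\cite{kharitenko} has shown for the O'Shea--Zames--Falb family. Graph separation does not settle the question either. It gives one separating functional for each horizon, whereas a hard IQC must produce all of them as running integrals of the output of one Lipschitz filter.

The converse results closest to ours are of two kinds. Khong and Kao~\cite{kk} and Cyrus and Lessard~\cite{cl} fix the quadratic constraint in advance and assume stability against everything that satisfies it. Iwasaki and Hara~\cite{ih} and Ringh et al.~\cite{ringh} construct a multiplier from stability, for matrices and linear time-invariant systems. The basic construction in~\cite{ih} uses the residual $v-Gu$ of one subsystem as a filter. It carries over to Hilbert channels when that subsystem is a single incrementally bounded operator with $G0=0$. It is not available when both sides are uncertain, or when neither is incrementally bounded, and we know of no earlier general converse in these cases.

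Our aim is to turn the theorem of~\cite{tsp} into an equivalence with sharp bounds. We proceed in three steps. First, we show that two arbitrary sets of operators with Banach-space channels have finite worst-case gain $\gamma$ if and only if a hard IQC separates them. The IQC can be chosen to guarantee any gain above $\max\{\gamma,1\}$. We also show that the least condition number of a separating IQC has worst-case order exactly $\gamma\sqrt{\log\gamma}$.

Next, we give the construction behind this result. The multiplier scales the magnitude of its input by a factor that depends on the distances to the two graphs. Before measuring these distances, it fades out the remote past, with age measured by accumulated energy. This fading is what makes it incrementally bounded. Since the construction uses distances to the graphs, it proves existence and is not a numerical test.

Finally, we identify a case in which the multiplier can be linear. For uniformly bounded causal subsystems, we extend the passage from soft to hard IQCs in~\cite{seiler,cs} from rational matrices to all bounded time-invariant positive-negative multipliers on separable Hilbert channels. We close with two examples, which show that linear multipliers do not suffice in general and that the logarithm is necessary.

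\section{Notation and Signal Spaces}
\paragraph{Notation} For a real Banach space $X$ with norm $|\cdot|$, let $\mbf L_X$ be the Bochner space $L_2([0,\infty);X)$, with norm $\|\cdot\|$. The extended space $\mbf L_{e,X}$ consists of the signals that are square integrable on bounded intervals. Signals are extended by zero to negative times, $P_T$ is truncation to $(-\infty,T]$, and
\[
\|x\|_T^2:=\int_{-\infty}^T|x(t)|^2dt .
\]
This also makes sense for each translate $(S_\tau x)(t):=x(t-\tau)$, $\tau\in\R$. For a nonempty set $\mcl S$ of signals or translates of signals, put
\[
d_T(x,\mcl S):=\inf_{y\in\mcl S}\|x-y\|_T .
\]
This distance is nondecreasing in $T$. The channels $V$ and $U$ are nonzero real Banach spaces, and $W:=V\times U$ has norm $(|v|^2+|u|^2)^{1/2}$. Logarithms are natural.

\paragraph{Operators} Operators need not be linear or continuous.
\begin{defn}
An operator $G:\mbf L_{e,X}\to\mbf L_{e,Y}$ is
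\begin{enumerate}
\item \textbf{causal} if $P_TG=P_TGP_T$ for all $T$;
\item \textbf{bounded}, with bound $C$, if $\|Gx\|_T\le C\|x\|_T$ for all $x,T$;
\item \textbf{incrementally bounded}, with bound $C$, if $\|Gx-Gy\|_T\le C\|x-y\|_T$ for all $x,y,T$;
\item \textbf{time-invariant} if $GS_\tau=S_\tau G$ for all $\tau\ge0$.
\end{enumerate}
\end{defn}
Every incrementally bounded operator is causal.

\section{Feedback Interconnections on Banach Space}
For $G:\mbf L_{e,U}\to\mbf L_{e,V}$ and $\Delta:\mbf L_{e,V}\to\mbf L_{e,U}$, the interconnection $[G,\Delta]$ is
\begin{equation}\label{eq:loop}
v=Gu+f,\qquad u=\Delta v+e .
\end{equation}
We use the notions of well-posedness and stability from~\cite{tsp}.

\begin{defn}[Well-posedness and stability]
The interconnection is \textbf{well-posed} if~\eqref{eq:loop} has a unique solution $(v,u)\in\mbf L_{e,W}$ for each $(f,e)\in\mbf L_{e,W}$, and replacing $(f,e)$ by $P_T(f,e)$ does not change $P_T(v,u)$. It is \textbf{stable} if, in addition, there is a $C$ with $\|(v,u)\|\le C\|(f,e)\|$ for all $(f,e)\in\mbf L_W$.
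\end{defn}

\begin{defn}[Gain]
Let $\mbf G$ and $\mbf\Delta$ be nonempty sets of operators as above. Their \textbf{gain} $\gamma(\mbf G,\mbf\Delta)$ is the least $\gamma$ such that $\|(v,u)\|_T\le\gamma\|(f,e)\|_T$ for all $G\in\mbf G$, $\Delta\in\mbf\Delta$, $T>0$ and all solutions of~\eqref{eq:loop}. It is $\infty$ if there is no such constant.
\end{defn}

For a well-posed pair, the gain equals the least $C$ in the definition of stability. One inequality follows by truncating $(f,e)$, and the other by letting $T\to\infty$. So, for sets of well-posed pairs, finite gain means stability with a common constant.

We collect the inverse graphs and the graphs in the sets
\[
\mcl G:=\{(Gu,u):G\in\mbf G,\ u\in\mbf L_{e,U}\},\qquad
\mcl D:=\{(v,\Delta v):\Delta\in\mbf\Delta,\ v\in\mbf L_{e,V}\}.
\]
For $W$-valued signals $w,z$, let $p(w,z)$ consist of the first component of $w$ and the second component of $z$. Then
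\begin{equation}\label{eq:p}
\|w-p(w,z)\|_T\le\|w-z\|_T,\qquad \|z-p(w,z)\|_T\le\|w-z\|_T .
\end{equation}
Solutions of~\eqref{eq:loop} correspond to pairs $w\in\mcl D$, $z\in\mcl G$ through $(v,u)=p(w,z)$ and $(f,-e)=w-z$. Hence the gain is the least constant in
\begin{equation}\label{eq:gain}
\|p(w,z)\|_T\le\gamma\|w-z\|_T\qquad(w\in\mcl D,\ z\in\mcl G,\ T>0).
\end{equation}
By~\eqref{eq:p}, finite gain implies the graph separation inequality
\begin{equation}\label{eq:sep}
\max\{\|w\|_T,\|z\|_T\}\le(\gamma+1)\|w-z\|_T\qquad(w\in\mcl D,\ z\in\mcl G,\ T>0).
\end{equation}

\subsection{Integral Quadratic Constraints}
\begin{defn}\label{def:cert}
Let $Y$ be a real Hilbert space, $\mcl K$ a bounded linear operator on $Y$, and $\varepsilon>0$. Let $\Psi:\mbf L_{e,W}\to\mbf L_{e,Y}$ be incrementally bounded, with least bound $C_\Psi$ and with $\Psi0=0$. Put
\[
\sigma_T(x):=\int_0^T\ip{(\Psi x)(t)}{\mcl K(\Psi x)(t)}_Ydt .
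\]
We call $(\Psi,\mcl K,\varepsilon)$ a \textbf{hard IQC certificate} for $(\mbf G,\mbf\Delta)$ if
\begin{equation}\label{eq:iqc}
\sigma_T(w)\ge0,\qquad\sigma_T(z)\le-\varepsilon\|z\|_T^2\qquad(w\in\mcl D,\ z\in\mcl G,\ T>0).
\end{equation}
Its \textbf{condition number} is $\|\mcl K\|C_\Psi^2/\varepsilon$. We write $\kappa(\mbf G,\mbf\Delta)$ for the infimum of this number over all $Y$ and all certificates, with $\inf\emptyset=\infty$.
\end{defn}

The normalization $\Psi0=0$ is used implicitly in the proof in~\cite{tsp}. The condition number is the reciprocal of the margin $\varepsilon$ once $\Psi$ and $\mcl K$ are scaled to have bound one. A ratio of this form controls the gain estimate in that proof.

\subsection{Problem formulation}
Suppose that $\gamma(\mbf G,\mbf\Delta)$ is finite. We ask whether a certificate exists, how well conditioned it can be, and how much the gain increases when $\mbf G$ and $\mbf\Delta$ are replaced by all the operators that satisfy~\eqref{eq:iqc}.

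\section{The Main Theorem}
The following theorem answers these questions. Statement 1 is the sufficiency result of~\cite{khong,tsp}, in Banach space and with an explicit constant. Statements 2--4 are the contribution of this paper.

\begin{thm}[Exact IQC theorem]\label{thm:main}
Let $\mbf G$ and $\mbf\Delta$ be nonempty sets of operators with Banach channels $V,U$. Write $\gamma=\gamma(\mbf G,\mbf\Delta)$ and $\kappa=\kappa(\mbf G,\mbf\Delta)$. Then $\gamma<\infty$ if and only if a hard IQC certificate exists. More precisely, we have the following.
\begin{enumerate}
\item $\gamma\le2\kappa+1$.
\item If $\gamma<\infty$, there is a certificate with $Y=\R^2$, $\mcl K=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and condition number at most
\[
32(\gamma+1)\sqrt{\log(12(\gamma+1))}.
\]
\item If $\max\{\gamma,1\}<\gamma'<\infty$, there is a certificate with the same $Y$ and $\mcl K$, and possibly a larger condition number, such that $\gamma(\mbf G',\mbf\Delta')\le\gamma'$ for every pair $(\mbf G',\mbf\Delta')$ that it certifies.
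\item For each integer $n\ge1$ there is a well-posed pair $G_n,\Delta_n$ of causal operators, with $V=U=\R$ and bound $6$, such that
\[
\gamma(\{G_n\},\{\Delta_n\})\le44\cdot3^n,\qquad\kappa(\{G_n\},\{\Delta_n\})\ge\tfrac1{12}3^n\sqrt n .
\]
\end{enumerate}
In Statements 2 and 3, $\Psi$ can be taken time-invariant if all operators in $\mbf G$ and $\mbf\Delta$ are time-invariant.
\end{thm}

By Statements 2 and 4, the supremum of $\kappa$ over all loops of gain at most $g$ has order $g\sqrt{\log g}$ as $g\to\infty$. The proof rests on the next lemma, which is proved in Section~\ref{sec:construction}.

\begin{lem}[Causal cutoff]\label{lem:cutoff}
Let $\mcl S$ be a nonempty set of translates of signals in $\mbf L_{e,W}$, and let $0<\eta\le1/3$. There are numbers $\varphi_t(x)=\varphi^{\mcl S}_t(x)\in[0,\eta]$, defined for $x\in\mbf L_{e,W}$ and measurable in $t\ge0$, with the following properties.
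\begin{enumerate}
\item[(a)] Whenever $\|x\|_t>0$,
\begin{align*}
d_t(x,\mcl S)=0\ &\Longrightarrow\ \varphi_t(x)=0\ \Longrightarrow\ d_t(x,\mcl S)\le2\eta\|x\|_t,\\
d_t(x,\mcl S)\ge3\eta\|x\|_t\ &\Longrightarrow\ \varphi_t(x)=\eta .
\end{align*}
\item[(b)] For all $x,y\in\mbf L_{e,W}$ and $T>0$,
\[
\int_0^T|\varphi_t(x)-\varphi_t(y)|^2\min\{|x(t)|,|y(t)|\}^2dt\le98\log(4/\eta)\,\|x-y\|_T^2 .
\]
\item[(c)] If $\mcl S$ is invariant under all translations, then $\varphi_{t+\tau}(S_\tau x)=\varphi_t(x)$ for $\tau\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statement 1.} Take a certificate with condition number $\kappa_0$. Replacing $\mcl K$ by its self-adjoint part changes no $\sigma_T$ and does not increase $\|\mcl K\|$, so assume $\mcl K=\mcl K^*$. We let $\mcl K$ act pointwise on $\mbf L_Y$.

For $z\in\mcl G$ and $w\in\mcl D$, put $a=P_T\Psi z$ and $b=P_T\Psi w$. Let $b'$ be the orthogonal projection of $a$ onto the span of $b$. Then $\ip{b'}{\mcl Kb'}\ge0$, $\|a-b'\|\le\|a-b\|$ and $\|a+b'\|\le2\|a\|$. Therefore
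\[
\varepsilon\|z\|_T^2\le\ip{b'}{\mcl Kb'}-\ip{a}{\mcl Ka}=\ip{b'-a}{\mcl K(b'+a)}\le2\|\mcl K\|C_\Psi^2\|w-z\|_T\|z\|_T .
\]
Thus $\|z\|_T\le2\kappa_0\|w-z\|_T$. By~\eqref{eq:p}, inequality~\eqref{eq:gain} holds with constant $2\kappa_0+1$.

\emph{Statement 2.} If all operators are time-invariant, we first enlarge $\mcl G$ and $\mcl D$ to include all translates of their elements. Inequalities~\eqref{eq:gain} and~\eqref{eq:sep} persist, because a common right shift moves any two translates back into the original sets.

Fix $0<\eta\le1/(3(\gamma+1))$ and put $\Lambda:=21\sqrt{\log(4/\eta)}$. Using Lemma~\ref{lem:cutoff}, define
\begin{equation}\label{eq:Psi}
\psi_t(x):=\varphi_t^{\mcl G}(x)-\varphi_t^{\mcl D}(x)-\eta\in[-2\eta,0],\qquad
(\Psi x)(t):=|x(t)|\begin{bmatrix}\Lambda\\ \psi_t(x)\end{bmatrix}.
\end{equation}
Then $\Psi0=0$, and (c) makes $\Psi$ time-invariant in the time-invariant case. For any $x,y$,
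\[
\bigl|\psi_t(x)|x(t)|-\psi_t(y)|y(t)|\bigr|\le2\eta|x(t)-y(t)|+|\psi_t(x)-\psi_t(y)|\min\{|x(t)|,|y(t)|\}.
\]
By (b), the second component of $\Psi$ has incremental bound $2\eta+2\sqrt{98\log(4/\eta)}\le\Lambda$. Hence $C_\Psi^2\le2\Lambda^2$. With the stated $\mcl K$,
\begin{equation}\label{eq:sigma}
\sigma_T(x)=2\Lambda\int_0^T\psi_t(x)|x(t)|^2dt .
\end{equation}
Times with $\|x\|_t=0$ do not contribute to this integral.

Let $w\in\mcl D$ and $\|w\|_t>0$. Then $d_t(w,\mcl D)=0$, while $d_t(w,\mcl G)\ge3\eta\|w\|_t$ by~\eqref{eq:sep}. So (a) gives $\psi_t(w)=0$. In the same way, $\psi_t(z)=-2\eta$ for $z\in\mcl G$ with $\|z\|_t>0$. Thus~\eqref{eq:iqc} holds with $\varepsilon=4\Lambda\eta$, and the condition number is at most $\Lambda/(2\eta)$. The choice $\eta=1/(3(\gamma+1))$ gives the stated bound.

\emph{Statement 3.} We use the same certificate with a smaller $\eta$. Let $w,z\in\mbf L_{e,W}$ be any signals that satisfy the two inequalities in~\eqref{eq:iqc} at a horizon $T$. Since $-2\eta\le\psi_t\le0$, formula~\eqref{eq:sigma} forces $\psi_t(w)=0$, and hence $\varphi^{\mcl D}_t(w)=0$, for almost every $t\le T$ with $w(t)\ne0$. It also forces $\psi_t(z)=-2\eta$, and hence $\varphi_t^{\mcl G}(z)=0$, for almost every $t\le T$ with $z(t)\neq0$.

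Let $\tau\in[0,T]$ be the least time such that $w$ or $z$ vanishes almost everywhere on $[\tau,T]$. For $t<\tau$ there is a $t'\in[t,T]$ with $\|w\|_{t'}>0$ and $\varphi_{t'}^{\mcl D}(w)=0$, and there is a similar time for $z$. By (a) and the monotonicity of $d_t$,
\[
d_t(w,\mcl D)\le2\eta\|w\|_T,\qquad d_t(z,\mcl G)\le2\eta\|z\|_T .
\]
For $\tilde w\in\mcl D$ and $\tilde z\in\mcl G$, inequality~\eqref{eq:gain} and the triangle inequality give
\[
\|p(w,z)\|_t\le\gamma\|w-z\|_t+(\gamma+1)\bigl(\|w-\tilde w\|_t+\|z-\tilde z\|_t\bigr).
\]
Taking the infimum over $\tilde w,\tilde z$ and letting $t\uparrow\tau$, we obtain
\[
\|p(w,z)\|_\tau\le\gamma\|w-z\|_\tau+2\eta(\gamma+1)(\|w\|_T+\|z\|_T).
\]
This is trivially true if $\tau=0$. On $[\tau,T]$ one of the two signals vanishes, so $|p(w,z)|\le|w-z|$ there. Put $\gamma_1=\max\{\gamma,1\}$ and $\beta=4\eta(\gamma+1)$. Combining the two intervals and using~\eqref{eq:p},
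\[
\|p(w,z)\|_T\le\gamma_1\|w-z\|_T+\beta\bigl(\|p(w,z)\|_T+\|w-z\|_T\bigr).
\]
So, when $\beta<1$, every pair with this certificate has gain at most $(\gamma_1+\beta)/(1-\beta)$. This is at most $\gamma'$ for small $\eta$.

\emph{Statement 4} is proved in Example 2 of Section~\ref{sec:examples}.
\end{proof}

In the format of~\cite{tsp}, where the channels are products of Euclidean and $L_2[a,b]$ spaces, the result reads as follows.

\begin{cor}\label{cor:tsp}
Let $V,U$ be Hilbert spaces, $G$ bounded and $[G,\Delta]$ well-posed. Then $[G,\Delta]$ is stable if and only if there are an incrementally bounded $\Psi:\mbf L_{e,W}\to\mbf L_{e,W}$ with $\Psi0=0$, a bounded linear $\mcl K$ on $W$, and $\varepsilon>0$ such that, for all $v,u,T$,
\[
\sigma_T(v,\Delta v)\ge0,\qquad\sigma_T(Gu,u)\le-\varepsilon\|u\|_T^2 .
\]
\end{cor}
\begin{proof}
If $G$ has bound $C$, then $\|u\|_T^2\le\|(Gu,u)\|_T^2\le(1+C^2)\|u\|_T^2$. So these conditions agree with~\eqref{eq:iqc} up to the value of $\varepsilon$. Since $\dim W\ge2$, we may identify $\R^2$ with a subspace of $W$ and extend $\mcl K$ by zero. Now apply Theorem~\ref{thm:main}.
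\end{proof}

\textbf{Remark:} Any well-posed loop proved stable by a soft IQC and a homotopy therefore has a hard certificate, whatever the soft multiplier. For the classical soft IQC theorem, a recovery from hard IQC theory is given in~\cite{kl}.

\section{Construction of the Multiplier}\label{sec:construction}
In this section, we prove Lemma~\ref{lem:cutoff}. Clipping a distance function is the standard way to separate two sets, and distances to graphs appear in stability theory in~\cite{teel}. This suggests clipping $d_t(x,\mcl S)/\|x\|_t$. A perturbation $h$ of $x$ changes the clipped ratio by an amount of order $\|h\|_t/\|x\|_t$. The resulting estimate for (b) contains the integral of $|x(t)|^2/\|x\|_t^2$, which has no bound independent of $x$ and $T$. We therefore reduce the influence of a perturbation once the signal has accumulated much more energy than it had when the perturbation occurred.

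\subsection{Fading by energy}
For $\rho>0$ and $x\in\mbf L_{e,W}$, define
\[
(F_\rho x)(s):=\min\Bigl\{1,\frac{\|x\|_s^2}{\rho^2}\Bigr\}x(s).
\]
The signal is changed only on the initial interval $\{s:\|x\|_s<\rho\}$, where its energy is at most $\rho^2$. Hence
\begin{equation}\label{eq:fade}
\|x-F_\rho x\|_t\le\rho .
\end{equation}

\begin{lem}\label{lem:fade}
Let $x,y\in\mbf L_{e,W}$ and $t,\rho>0$. Put $h=x-y$ and
\[
R(s):=(\|x\|_s^2+\|y\|_s^2)^{1/2},\qquad\omega(s):=\min\{1,R(s)/\rho\},\qquad H^2:=\int_0^t\omega(s)|h(s)|^2ds .
\]
Then
\begin{align}
\bigl|\|x\|_s^2-\|y\|_s^2\bigr|&\le2H\max\{R(s),\rho\}&&(0\le s\le t),\label{eq:F1}\\
\|F_\rho x-F_\rho y\|_t&\le4H,\label{eq:F2}\\
\|F_\rho y-F_{\rho'}y\|_t&\le2(\rho-\rho')&&(0<\rho'\le\rho).\label{eq:F3}
\end{align}
\end{lem}
\begin{proof}
We have $d(R^2)=(|x|^2+|y|^2)\,ds$. Both signals vanish almost everywhere on $\{R=0\}$, so we omit this set from all integrals.

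Fix $s\le t$ and let $M=\max\{R(s),\rho\}$. Then $\omega\ge R/M$ on $[0,s]$. By the Cauchy--Schwarz inequality,
\[
\bigl|\|x\|_s^2-\|y\|_s^2\bigr|\le\int_0^s|h|(|x|+|y|)\le H\Bigl(2M\int_0^s\frac{d(R^2)}{R}\Bigr)^{1/2}=2H\sqrt{MR(s)}\le2HM .
\]
This is~\eqref{eq:F1}.

Next, let $m_x(s)=\min\{1,\|x\|_s^2/\rho^2\}$ and $E_x=\{s\in[0,t]:\|x\|_s<\rho\}$, and define $m_y,E_y$ likewise. The sets $E_x,E_y$ are initial intervals, so by symmetry we may assume $E_x\subset E_y$. Write
\[
F_\rho x-F_\rho y=m_xh+(m_x-m_y)y .
\]
Since $m_x^2\le\omega$, we have $\|m_xh\|_t\le H$. On the closure of $E_x$ we have $R\le\sqrt2\rho$, so~\eqref{eq:F1} gives $|m_x-m_y|\le2\sqrt2H/\rho$. This bound persists on $E_y\setminus E_x$, where $m_x-m_y=1-m_y$ is nonnegative and nonincreasing. On $[0,t]\setminus E_y$ the difference vanishes. The energy of $y$ on $E_y$ is at most $\rho^2$, so $\|(m_x-m_y)y\|_t\le2\sqrt2H$. As $1+2\sqrt2\le4$, this proves~\eqref{eq:F2}.

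Finally, the weights defining $F_\rho y$ and $F_{\rho'}y$ agree on $[0,t]\setminus E_y$. On $E_y$ they differ by at most $1-\rho'^2/\rho^2\le2(\rho-\rho')/\rho$. This proves~\eqref{eq:F3}.
\end{proof}

\subsection{The cutoff}
\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
Let $\chi(a):=\min\{\max\{a,\eta\},2\eta\}$. Put $\varphi_t(x)=0$ if $\|x\|_t=0$. Otherwise, put
\[
D_t(x):=d_t\bigl(F_{\eta\|x\|_t}x,\mcl S\bigr),\qquad\varphi_t(x):=\chi\Bigl(\frac{D_t(x)}{\|x\|_t}\Bigr)-\eta .
\]
On the open set where $\|x\|_t>0$, the function $t\mapsto D_t(x)$ is an infimum of continuous functions. It is therefore upper semicontinuous, and $\varphi_t(x)$ is measurable in $t$. Property (c) follows from the definition. By~\eqref{eq:fade}, $|D_t(x)-d_t(x,\mcl S)|\le\eta\|x\|_t$, which gives (a).

For (b), fix $t$ and suppose that $r:=\|x\|_t\ge q:=\|y\|_t>0$. Apply Lemma~\ref{lem:fade} with $\rho=\eta r$ and $\rho'=\eta q$. Since $\rho\le R(t)\le r+q$, inequality~\eqref{eq:F1} at $s=t$ gives $r-q\le2H$. Then~\eqref{eq:F2} and~\eqref{eq:F3} give
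\[
|D_t(x)-D_t(y)|\le\|F_\rho x-F_{\rho'}y\|_t\le(4+4\eta)H .
\]
The function $\chi$ is $1$-Lipschitz, and $\lambda\chi(a)\le\chi(\lambda a)\le\chi(a)\le2\eta$ for $a\ge0$ and $0<\lambda\le1$. Taking $\lambda=q/r$ and $a=D_t(y)/q$, we find
\[
|\varphi_t(x)-\varphi_t(y)|\le\frac{|D_t(x)-D_t(y)|}{r}+2\eta\Bigl(1-\frac qr\Bigr)\le\frac{(4+8\eta)H}{r}\le\frac{7H}{r}.
\]
Now $r\ge R(t)/\sqrt2$. With $\alpha:=\sqrt2/\eta$, it follows that
\begin{equation}\label{eq:pointwise}
|\varphi_t(x)-\varphi_t(y)|^2\le\frac{98}{R(t)^2}\int_0^t\min\Bigl\{1,\frac{\alpha R(s)}{R(t)}\Bigr\}|h(s)|^2ds .
\end{equation}
This bound is symmetric in $x$ and $y$, so it holds whenever $\|x\|_t$ and $\|y\|_t$ are both positive. At almost every other time, the integrand in (b) is zero.

We multiply~\eqref{eq:pointwise} by $\min\{|x(t)|,|y(t)|\}^2dt\le\frac12d(R(t)^2)$ and apply Tonelli's theorem. The left side of (b) is at most
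\[
49\int_0^T|h(s)|^2\int_s^T\min\Bigl\{1,\frac{\alpha R(s)}{R(t)}\Bigr\}\frac{d(R(t)^2)}{R(t)^2}\,ds
\le98\,\|h\|_T^2\int_1^\infty\min\Bigl\{1,\frac\alpha\xi\Bigr\}\frac{d\xi}{\xi},
\]
where $\xi=R(t)/R(s)$. The last integral equals $1+\log\alpha\le\log(4/\eta)$.
\end{proof}

\section{Types of IQC with Linear Multipliers}
The multiplier~\eqref{eq:Psi} is nonlinear, whereas the numerical tests in~\cite{tsp} use linear ones. For rational positive-negative soft IQCs, a linear hard certificate is given by a $J$-spectral factorization~\cite{seiler,cs}. In this section, we obtain one without rationality and without finite-dimensional channels.

Let $V,U$ be separable Hilbert spaces. We use only the following definite factorization theorem~\cite{devinatz,rr}, stated in the time domain. If $E$ is a separable complex Hilbert space and $A$ is a bounded, self-adjoint, translation-invariant operator on $L_2(\R;E)$ with $A\ge aI$ for some $a>0$, then $A=N^*N$, where $N$ and $N^{-1}$ are bounded, causal and translation-invariant.

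\begin{thm}\label{thm:linear}
Let $\Pi$ be a bounded, self-adjoint, translation-invariant linear operator on $L_2(\R;V\times U)$ whose diagonal blocks satisfy $\Pi_{11}\ge0$ and $\Pi_{22}\le0$. Suppose that all operators in $\mbf G$ and $\mbf\Delta$ are causal with a common bound $C$ and that, for some $\varepsilon>0$,
\[
\ip{w}{\Pi w}\ge0,\qquad\ip{z}{\Pi z}\le-\varepsilon\|z\|^2\qquad(w\in\mcl D\cap\mbf L_W,\ z\in\mcl G\cap\mbf L_W).
\]
Then $(\mbf G,\mbf\Delta)$ has a hard IQC certificate with $\Psi$ linear and time-invariant, depending only on $\Pi$, $C$ and $\varepsilon$. In particular, each well-posed pair in $\mbf G\times\mbf\Delta$ is stable.
\end{thm}

The first two steps of the proof are operator versions of the perturbation and game arguments in~\cite{seiler,cs}. The third step replaces the $J$-spectral factorization.

\begin{proof}
\emph{Step 1.} Put $\delta=\varepsilon/(2+4C^2)$ and $\tilde\Pi=\Pi+\operatorname{diag}(\frac\varepsilon2I,-\delta I)$. For $w,z$ as in the statement,
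\[
\ip{w}{\tilde\Pi w}\ge\delta\|w\|^2,\qquad\ip{z}{\tilde\Pi z}\le-\delta\|z\|^2,\qquad\tilde\Pi_{11}\ge\delta I,\qquad\tilde\Pi_{22}\le-\delta I .
\]
With $J=\operatorname{diag}(I,-I)$ we have $\ip{Jx}{\tilde\Pi x}\ge\delta\|x\|^2$. So the self-adjoint operator $\tilde\Pi$ has an inverse $B$ with $\|B\|\le1/\delta$. Moreover, $\ip{Jx}{Bx}\ge\nu\|x\|^2$, where $\nu=\delta/\|\tilde\Pi\|^2$.

Let $B_T$ be the compression of $B$ to the range of $P_T$. Since $J$ commutes with $P_T$, the last two bounds also hold for $B_T$. Its spectrum therefore lies in the set $\Sigma:=\{\lambda\in\R:\nu\le|\lambda|\le1/\delta\}$, which does not depend on $T$. Define
\[
Q_T(x):=\ip{P_Tx}{B_T^{-1}P_Tx}.
\]

\emph{Step 2.} Let $w=(v,\Delta v)\in\mcl D$ and $\hat x=(\hat v,\hat u):=BB_T^{-1}P_Tw$. Then $P_T\hat x=P_Tw$, so $\hat x\in\mbf L_W$. Also, $\tilde\Pi\hat x$ vanishes after time $T$ and $\ip{\hat x}{\tilde\Pi\hat x}=Q_T(w)$. By causality, $\hat w:=(\hat v,\Delta\hat v)$ equals $\hat x+(0,h)$ for some $h\in\mbf L_U$ with $P_Th=0$. Hence
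\[
\delta\|w\|_T^2\le\ip{\hat w}{\tilde\Pi\hat w}=Q_T(w)+\ip{h}{\tilde\Pi_{22}h}\le Q_T(w).
\]
Exchanging the two components and using $\tilde\Pi_{11}\ge0$ gives $Q_T(z)\le-\delta\|z\|_T^2$ for $z\in\mcl G$.

\emph{Step 3.} In $C(\Sigma)$, consider the closed span of the functions $(\lambda+\mu)^{-1}$ with $\mu>1/\delta$. Differentiation in $\mu$ shows that it contains all positive powers of each of them. By the Stone--Weierstrass theorem, it is all of $C(\Sigma)$. So there are $c_1,\dots,c_m\in\R$ and $\mu_1,\dots,\mu_m>1/\delta$ with
\[
\Bigl|\frac1\lambda-\sum_{k=1}^m\frac{c_k}{\lambda+\mu_k}\Bigr|\le\frac\delta2\qquad(\lambda\in\Sigma).
\]
After complexifying, factor $(B+\mu_kI)^{-1}=N_k^*N_k$ by the theorem quoted above. By causality, the compression $N_{k,T}$ of $N_k$ is invertible, its inverse is the compression of $N_k^{-1}$, and $B_T+\mu_kI=N_{k,T}^{-1}(N_{k,T}^{-1})^*$. Thus $\ip{P_Tx}{(B_T+\mu_kI)^{-1}P_Tx}=\|N_kx\|_T^2$. The spectral theorem now gives
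\[
\Bigl|Q_T(x)-\sum_{k=1}^mc_k\|N_kx\|_T^2\Bigr|\le\frac\delta2\|x\|_T^2\qquad\text{for all }x,T .
\]
Let $\Psi x=(N_1x,\dots,N_mx)$, with the output space regarded as a real Hilbert space, and let $\mcl K=\operatorname{diag}(c_1I,\dots,c_mI)$. By Step 2, $(\Psi,\mcl K,\delta/2)$ is a certificate. Stability follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples have scalar channels. The first shows that the nonlinearity of $\Psi$ in Theorem~\ref{thm:main} is necessary. The second proves Statement 4.

\subsection*{Example 1}
Take the sets of static gains $\mbf G=\{0,1\}$ and $\mbf\Delta=\{0,2\}$. In all four loops $1-G\Delta=\pm1$, so all are well-posed and stable. For a nonzero signal $a$ supported in $[1,2]$, we have $(a,0),(a,2a)\in\mcl D$ and $(a,a),(0,a)\in\mcl G$. If $\Psi$ is linear, then $\sigma_2$ is a quadratic form, and the parallelogram law gives
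\[
\sigma_2(a,0)+\sigma_2(a,2a)=2\sigma_2(a,a)+2\sigma_2(0,a).
\]
Under~\eqref{eq:iqc} the left side is nonnegative and the right side is negative. So no certificate has a linear multiplier.

The same obstruction occurs for a single pair. Let both outputs vanish on $[0,1)$. Afterwards, let $Gu=u$ if $\int_0^1u>0$ and $Gu=0$ otherwise. Similarly, let $\Delta v=2v$ if $\int_0^1v>0$ and $\Delta v=0$ otherwise. These operators are causal and bounded. After time $1$ the loop is one of the four above, so it is well-posed and stable. The four test signals lie in the closures of the respective graphs, so again there is no linear multiplier. Corollary~\ref{cor:tsp} provides a nonlinear one.

\subsection*{Example 2}
Fix $n\ge1$ and put $I_k=[k,k+1)$. For $\theta\in[1,2]$, let $a_\theta$ equal $3^k\theta$ on $I_k$ for $k\in\{0,n\}$, equal $3^k$ on $I_k$ for the other $k\le2n$, and vanish afterwards. Summing a geometric series gives
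\begin{equation}\label{eq:a}
\|a_\theta\|_{k+1}\le3^{k+1}/\sqrt2 .
\end{equation}
For $1\le k\le2n$, define
\[
A_k:=[1,2]\cap3^{k-2n}\mathbb Z,\qquad B_k:=[1,2]\cap3^{k-2n}(\mathbb Z+\tfrac12).
\]
Both families decrease with $k$. The points of $A_k$ and $B_k$ alternate, and they divide $[1,2]$ into $2\cdot3^{2n-k}$ equal steps.

On $I_k$, $1\le k\le2n$, set $G_nu=a_\theta$ if $u=a_\theta$ on $[0,k)$ for some $\theta\in A_k$. In all other cases, and at all other times, set $G_nu=0$. Define $\Delta_n$ in the same way with $B_k$. The outputs on $I_k$ depend only on the inputs on $[0,k)$, so the operators are causal and the loop is well-posed. Since $|(G_nu)(t)|\le6|u(t-1)|$, and likewise for $\Delta_n$, both have bound $6$. An output that vanishes on some $I_k$ with $k\ge1$ vanishes from then on.

\emph{The gain.} Take a solution of~\eqref{eq:loop} and put $d=\|(f,e)\|_T$. Let $k$ be the largest integer less than $T$ such that both $G_nu$ and $\Delta_nv$ are nonzero on $I_k$, with $k=0$ if there is none.

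Suppose $k\ge1$. Then $u=a_\theta$ and $v=a_{\theta'}$ on $[0,k)$, with $\theta\in A_k$ and $\theta'\in B_k$. On $I_0$ we have $f=\theta'$, so $d\ge1$. If $k>n$, then $f=3^n(\theta'-\theta)$ on $I_n$, so $d\ge3^{k-n}/2$. In either case $3^k\le2\cdot3^nd$. By~\eqref{eq:a}, both outputs have norm at most $6\cdot3^nd$ on $[0,k+1)$. This last bound also holds for $k=0$, since the outputs vanish on $I_0$.

By the choice of $k$, one output vanishes on $[k+1,T)$. If it is $\Delta_nv$, then $\|u\|_T\le7\cdot3^nd$ and $\|v\|_T\le6\|u\|_T+d\le43\cdot3^nd$. The other case is symmetric. So the gain is at most $44\cdot3^n$.

\emph{The condition number.} A certificate must oscillate in $\theta$ at $n$ different scales. We add up the squared costs of these oscillations, a familiar device in lower bounds for embeddings into Hilbert space.

Take any certificate and rescale it so that $C_\Psi=\|\mcl K\|=1$. Its condition number is then $1/\varepsilon$. Let $x_\theta$ vanish on $I_0$ and equal $(a_\theta,a_\theta)$ afterwards. Put $s_k(\theta):=\sigma_{k+1}(x_\theta)$.

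For $\theta\in A_k$, the signal $z=(G_na_\theta,a_\theta)$ satisfies $\|z-x_\theta\|_{k+1}\le2$ and $\|z\|_{k+1}^2\ge2\cdot9^k$. By~\eqref{eq:a}, both $z$ and $x_\theta$ have norm at most $3^{k+1}$ on $[0,k+1)$. Hence $|\sigma_{k+1}(z)-s_k(\theta)|\le12\cdot3^k$. The same comparison applies to $(a_\theta,\Delta_na_\theta)$ for $\theta\in B_k$. Therefore
\[
s_k\le-2\varepsilon9^k+12\cdot3^k\ \text{ on }A_k,\qquad s_k\ge-12\cdot3^k\ \text{ on }B_k .
\]
List the points of $A_1\cup B_1$ as $1=\theta_0<\theta_1<\dots<\theta_N=2$. They include the alternating points of $A_k\cup B_k$, so
\begin{equation}\label{eq:lower}
\sum_{i=1}^N|s_k(\theta_i)-s_k(\theta_{i-1})|\ge2\cdot3^{2n-k}(2\varepsilon9^k-24\cdot3^k)=4\cdot9^n(3^k\varepsilon-12).
\end{equation}

For an upper bound, put $\ell_j:=\sum_{i=1}^N\|\Psi x_{\theta_i}-\Psi x_{\theta_{i-1}}\|_{L_2(I_j)}$. Since $\|\Psi x_\theta\|_{L_2(I_j)}\le\|x_\theta\|_{j+1}\le3^{j+1}$,
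\begin{equation}\label{eq:upper}
\sum_{i=1}^N|s_k(\theta_i)-s_k(\theta_{i-1})|\le6\sum_{j=0}^k3^j\ell_j .
\end{equation}
The signal $x_\theta$ depends on $\theta$ only on $I_n$. By Minkowski's inequality and $C_\Psi=1$,
\[
\Bigl(\sum_{j=0}^{2n}\ell_j^2\Bigr)^{1/2}\le\sum_{i=1}^N\|x_{\theta_i}-x_{\theta_{i-1}}\|_{2n+1}=\sqrt2\cdot3^n .
\]
Now combine~\eqref{eq:lower} and~\eqref{eq:upper}, divide by $3^k$, and sum over $k=n+1,\dots,2n$. This gives
\[
4\cdot9^n(n\varepsilon-6\cdot3^{-n})\le9\sum_{j=0}^{2n}\ell_j\le9\sqrt{4n+2}\;3^n\le9\sqrt{6n}\;3^n .
\]
Thus $n\varepsilon\le3^{-n}(6+\frac94\sqrt{6n})\le12\sqrt n\,3^{-n}$. We conclude that $1/\varepsilon\ge3^n\sqrt n/12$, which completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}
We have shown that the hard IQC theorem with infinite-dimensional channels is exact when nonlinear multipliers are admitted. First, two sets of subsystems have finite gain $\gamma$ if and only if they have a hard IQC certificate, and the certificate can guarantee any gain above $\max\{\gamma,1\}$. Second, fading the past by energy gives a multiplier with two scalar outputs whose condition number has the optimal worst-case order $\gamma\sqrt{\log\gamma}$. Third, for uniformly bounded causal subsystems on separable Hilbert channels, strict separation by a time-invariant positive-negative soft IQC yields a linear certificate. When a hard IQC test fails on a uniformly stable family of loops, the cause therefore lies in the multipliers searched or in the method used to verify them.

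\end{document}
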